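# Near-Optimal Regret for Policy Optimization in Contextual MDPs without a Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic Contextual Markov Decision Processes (CMDPs) in which the learner has a finite policy class $\Pi$ but no class of losses or dynamics. We present APO-CMDP, an exponential-weights algorithm whose regret against $\Pi$ is, with high probability and for every CMDP,
$$\widetilde O\Big(H\sqrt{T|S||A|\log|\Pi|}+H|S||A||\mathcal C|\Big).$$
Here $S$, $A$ and $\mathcal C$ are the state, action and context spaces, $H$ is the horizon, and $T$ is the number of episodes. Thus each context incurs only a one-time cost. Up to logarithms, the bound is optimal in all parameters among algorithms that execute policies from $\Pi$. Other algorithms can save at most a factor $\sqrt{|A|}$, in the additive term alone. We also show that when contexts do not repeat, a small class containing the optimal policy does not improve the best model-based rate.

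## 1. Introduction

In a *Contextual Markov Decision Process* (Hallak et al., 2015), each episode begins with a context, such as a user's identity, that determines the losses and transitions of the episode. The learner faces $T$ independently drawn contexts and aims for low *regret*.

There are two standard approaches. One learns each context separately and pays a factor $\sqrt{|\mathcal C|}$ in the leading term. The other assumes that known classes $\mathcal F$ and $\mathcal P$ contain the true losses and dynamics. Levy et al. (2026a) brought policy optimization to the second approach with OPO-CMDP.

In OPO-CMDP, information passes between contexts only through the fitted models, and the policy is rebuilt for every context. Practical policy optimization often works the other way: it shares a policy across contexts and fits no dynamics. This suggests a question.

> *What is the regret of policy optimization in a CMDP if the policy is the only thing that generalizes?*

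**Table 1.** Regret bounds without logarithmic factors, where $K=|S||A|$. The first three rows compete with the optimal policy, and the last two with the best policy in $\Pi$.

| Algorithm | Input | Regret |
|---|---|---|
| OPO-CMDP (Levy et al., 2026a) | Realizable $\mathcal F,\mathcal P$ | $H^4\sqrt{TK\log(\lvert\mathcal F\rvert\lvert\mathcal P\rvert)}$ |
| OVI-CMDP (Levy et al., 2026b) | Realizable $\mathcal F,\mathcal P$ | $H\sqrt{TK\log\lvert\mathcal P\rvert}+\sqrt{THK\log\lvert\mathcal F\rvert}$ |
| Zhang et al. (2024), run per context | None | $H\sqrt{TK\lvert\mathcal C\rvert}$ |
| Trajectory importance weighting | Any $\Pi$ | $H\sqrt{T\lvert A\rvert^H\log\lvert\Pi\rvert}$ |
| **APO-CMDP (this work)** | Any $\Pi$ | $H\sqrt{TK\log\lvert\Pi\rvert}+HK\lvert\mathcal C\rvert$ |

**Main contributions.** We show that the number of contexts need only enter additively (Theorem 3.1). With $|\mathcal C|=\sqrt T$, for example, separate learning gives $T^{3/4}$ and we obtain $\sqrt T$. In particular, for up to $\sqrt{T\log|\Pi|/K}$ contexts, a policy class alone gives a rate of the same form as a realizable dynamics class.

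We prove a lower bound on the additive term for every context distribution (Theorem 3.2). It holds even if the losses are known and $\Pi$ contains an optimal policy. Finally, we show that for general dynamics classes, no policy class can turn $\log|\mathcal P|$ into an additive cost (Theorem 3.4).

### 1.1 Related Literature

**Contextual RL.** The sharpest bounds under realizability are those of Levy et al. (2026b), who also improve the analysis of OPO-CMDP. From Levy et al. (2026a) we take the plan of bounding inverse counts one context at a time, using the cumulative occupancy of past policies.

**Comparison with current state-of-the-art.** Importance weighting (Kearns et al., 1999) needs no model but is exponential in $H$. This is unavoidable for unrestricted state spaces (Sekhari et al., 2021; Jia et al., 2023; Krishnamurthy et al., 2025). The closest positive results we know concern identifying a good policy from a class in tabular MDPs (Wagenmaker and Jamieson, 2022; Narang et al., 2024). Their leading terms depend on how well the class can be covered. However, they do not bound regret, and the lower-order term of Narang et al. becomes $\mathrm{poly}(|\mathcal C|,|S|,|A|,H,\log|\Pi|)/\varepsilon^{5/3}$ here. Ours corresponds to $\widetilde O(HK|\mathcal C|/\varepsilon)$ episodes.

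**Contextual bandits.** EXP4 (Auer et al., 2002) pays nothing per context, because it knows the probability of each action it takes. In a CMDP, the probability of reaching a state is unknown.

**Techniques.** Our layer-by-layer analysis of empirical values follows Yin and Wang (2020). Enlarging a denominator to obtain one-sided concentration is the idea behind implicit exploration (Neu, 2015). Letting each item use only its predecessors in a fixed order appears in progressive validation (Blum et al., 1999) and ordered boosting (Prokhorenkova et al., 2018). Our lower bounds adapt parity constructions and relabeled combination locks (Abbasi-Yadkori et al., 2013; Tian et al., 2021).

## 2. Preliminaries

### 2.1 Episodic Loop-Free MDP

The states are partitioned into layers $S_1=\{s_1\},S_2,\dots,S_{H+1}=\{s_{H+1}\}$. Playing a pair $z=(s,a)\in S_h\times A$ produces a random loss in $[0,1]$ and a next state in $S_{h+1}$ drawn from $P(\cdot\mid z)$. For a policy $\pi:S\to\Delta_A$, the *occupancy measure* $q(z\mid\pi,P)$ is the probability of visiting $z$.

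### 2.2 Stochastic Contextual MDP

Each context $c$ in a finite set $\mathcal C$ has its own unknown MDP on these layers, with dynamics $P_c$. We assume no relation between these MDPs. A context-dependent policy $\pi$ specifies a policy $\pi_c$ for every $c$, and $V_c^\pi\in[0,H]$ is its expected total loss there.

In episode $t$, the learner sees $c_t$, drawn independently from an unknown distribution $\mathcal D$. It chooses $\pi^t$ and observes the resulting trajectory and losses. We write $T_c=T\mathcal D(c)$.

### 2.3 Policy Classes

Given a finite class $\Pi$ of context-dependent policies, the regret is
$$\mathcal R_T=\sum_{t=1}^TV^{\pi^t}_{c_t}-\min_{\pi\in\Pi}\sum_{t=1}^TV^\pi_{c_t}.$$
If $\Pi$ contains a policy that is optimal in every context, this is the regret of Levy et al. (2026a). An algorithm is *proper* if it always chooses $\pi^t\in\Pi$, possibly after seeing $c_t$.

For a distribution $p$ on $\Pi$, we write $\langle p,f\rangle$, $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ for means, variances and covariances.

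## 3. Main Result: Agnostic Policy Optimization for CMDPs

It is natural to build an empirical MDP for each context and favor policies that do well on average. After $m$ visits, an empirical value has error of order $1/\sqrt m$. These errors must cancel across contexts, or the regret will be of order $\sqrt{T|\mathcal C|}$. Adaptivity obstructs the cancellation, since the errors influence which policies are run and hence which data are collected.

We remove this feedback by ordering the contexts. Each context collects data using exponential weights computed *only from the contexts before it*. Its own data never influence its own data collection, even indirectly.

Two further steps are needed. Frequent contexts are split into *cells*, so that no cell has much mass. In addition, half of the episodes are *duels*, in which a cell uses its own data to choose between two sampled policies. The gain from duels cancels the variance term of exponential weights.

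Given a cell's data, let $N(z)$ count visits to $z$ and $N(z,s')$ count transitions from $z$ to $s'$. For a cell with context $c$, define
$$\hat P(s'\mid z)=\frac{N(z,s')}{1+N(z)},\qquad \hat\ell(z)=\frac{\text{total loss observed at }z}{1+N(z)},\qquad \hat v(\pi)=\frac1H\sum_zq(z\mid\pi_c,\hat P)\,\hat\ell(z).\tag{1}$$
Under $\hat P$, a trajectory stops at $z$ with probability $1/(1+N(z))$. This plays the role of an exploration bonus. Note that $\hat v\in[0,1]$.

> **Algorithm 1: APO-CMDP**
>
> **Input:** $\Pi$, integers $\beta$ and $T_0$, a rate $\eta$, and any fixed order on $\mathcal C$.
>
> **Initialization:** Play any member of $\Pi$ for $T_0$ episodes, and let $n_c$ count the appearances of $c$. Set $k_c=1+\lfloor2\beta n_c/T_0\rfloor$. The cells are the pairs $(c,i)$ with $i\in[k_c]$, ordered lexicographically. All cells start with no data.
>
> **For** batches $r=0,1,2,\dots$, of independent $\mathrm{Poisson}(2\beta)$ lengths:
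>
> 1. **Policy evaluation.** Let $\hat v_j^r$ be the estimate (1) from the probes of cell $j$ in earlier batches. Let $W_j^r$ count its duels in batch $r-1$, with $W_j^0=0$.
> 2. **Policy improvement.** Define distributions on $\Pi$ by
> $$p_j^r(\pi)\propto\exp\Big(-\eta\sum_{j'<j}W_{j'}^r\,\hat v_{j'}^r(\pi)\Big).$$
> 3. **For each episode of the batch,** observe $c$ and choose one of its cells $j$ uniformly. Toss a fair coin to choose between:
>    - *Probe.* Play $\pi\sim p_j^r$ and store the trajectory in cell $j$.
>    - *Duel.* Draw $\pi,\pi'\sim p_j^r$ independently. Play $\pi$ with probability $\frac12\big(1+\hat v_j^r(\pi')-\hat v_j^r(\pi)\big)$, and otherwise play $\pi'$. Discard the trajectory.

The algorithm is proper. It only needs to evaluate cells seen in the current or previous batch, so it uses $O(|\Pi|)$ tabular policy evaluations per episode, amortized.

**Theorem 3.1.** *For $\delta\in(0,1)$, let $\iota=\log(4T/\delta)$ and $L=\log(8|\Pi|/\delta)$. Run Algorithm 1 with $\beta=\lceil\sqrt{TL/(K\iota)}\rceil$, $T_0=\lceil8\beta\iota\rceil$ and $\eta=1/8$. For every CMDP, with probability at least $1-\delta$,*
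$$\mathcal R_T=O\Big(H\sqrt{TK\iota L}+H\sum_{c\in\mathcal C}\min\{T_c,K\iota\}\Big).$$

For the lower bounds, put $d=\lceil2\log_2T\rceil+8$ and assume
$$|A|\ge2,\qquad H\ge2(d+\log_2|S|),\qquad |S|\ge4H.\tag{2}$$

**Theorem 3.2.** *Assume (2) and $|A|\ge4d$, and fix any $\mathcal D$. There are a known loss function and a class with $\log|\Pi|=d\log|A|$ for which the following hold. In both cases, $\Pi$ contains a policy that is optimal in every context.*

*(a) Every algorithm has, on some CMDP,*
$$\mathbb E\mathcal R_T=\Omega\Big(\frac Hd\sum_c\min\big\{T_c,\ \sqrt{|S|T_c},\ |S|\sqrt{|A|}\big\}\Big).$$

*(b) If $|S|\ge72d^2\log|A|$, every proper algorithm has, on some CMDP,*
$$\mathbb E\mathcal R_T=\Omega\Big(\frac Hd\sum_c\min\{T_c,K\}\Big).$$

The sums in (a) and (b) differ by at most a factor $\sqrt{|A|}$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2(b), let $d\log K\le\log N\le n$. Over CMDPs with at most $n$ contexts and classes with $|\Pi|\le N$, the minimax expected regret of proper algorithms is*
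$$\widetilde\Theta\Big(H\min\big\{T,\ \sqrt{TK\log N}+Kn\big\}\Big).$$

In Theorem 3.1, the complexity of the dynamics appears only additively. For general dynamics classes this is impossible.

**Theorem 3.4.** *Assume (2) and $T\ge2^{18}$, and let $k\ge1$ be an integer. There are a context distribution, a known loss function, and classes with*
$$\log|\Pi|=O(\log(TK)),\qquad\log|\mathcal P|=O(kd+\log K),$$
*such that $\Pi$ contains an optimal policy for each $P\in\mathcal P$, and every algorithm has, for some $P\in\mathcal P$,*
$$\mathbb E\mathcal R_T=\Omega\big(H\min\{T,\ \sqrt{TKk}/d\}\big).$$

Thus the $H\sqrt{TK\log|\mathcal P|}$ rate of Levy et al. (2026b) remains optimal, up to logarithms, even when the optimal policy is one of $\mathrm{poly}(T,K)$ known candidates.

## 4. Regret Analysis

This section proves Theorem 3.1, with calculations deferred to Appendix A. If $T<16K\iota L$, the theorem follows from $\mathcal R_T\le HT$. We therefore assume $T\ge16K\iota L$, which gives $\beta\le2\sqrt{TL/(K\iota)}\le T/2$.

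### 4.1 Proof Outline

For a cell $j=(c,i)$, let $w_j=\beta\mathcal D(c)/k_c$ and $v_j(\pi)=V_c^\pi/H$. Then $\sum_jw_j=\beta$ and $\sum_c(k_c-1)\le2\beta$.

**Lemma 4.1.** *With probability at least $1-\delta/4$, every cell has $w_j\le1$.*

*Proof.* Only contexts with $\mathcal D(c)>1/\beta$ matter, and there are fewer than $\beta\le T$ of them. By Chernoff's bound, each has $n_c\ge T_0\mathcal D(c)/2$ except with probability $e^{-T_0/(8\beta)}\le\delta/(4T)$. In that case $k_c>2\beta n_c/T_0\ge\beta\mathcal D(c)$. ∎

Condition on such an initialization, and let the algorithm run indefinitely. We analyze batches $r=1,\dots,R$, where $R=\lceil T/(2\beta)\rceil\le T/\beta$.

Fix $\pi^\star\in\Pi$. Let $\rho_j^r$ be the sum of $v_j(\pi^t)-v_j(\pi^\star)$ over the episodes of cell $j$ in batch $r$. Dropping indices, a duel between $\pi$ and $\pi'$ has mean normalized loss
$$\tfrac12\big(v(\pi)+v(\pi')\big)-\tfrac12\big(\hat v(\pi)-\hat v(\pi')\big)\big(v(\pi)-v(\pi')\big).$$
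Averaging over the draws and the coin, an episode contributes to $\rho_j^r$ with mean
$$\bar\rho_j^r=\langle p_j^r,v_j\rangle-v_j(\pi^\star)-\tfrac12\mathrm{Cov}_{p_j^r}(\hat v_j^r,v_j).$$

Define
$$e_j^r=v_j-\hat v_j^r,\qquad\Lambda_j^r=\langle p_j^r,\hat v_j^r\rangle-\hat v_j^r(\pi^\star)-\tfrac14\mathrm{Var}_{p_j^r}(\hat v_j^r).$$
Since $2\,\mathrm{Cov}_p(\hat v,v)=\mathrm{Var}_p(\hat v)+\mathrm{Var}_p(v)-\mathrm{Var}_p(v-\hat v)$, we obtain
$$\begin{aligned}\sum_{j,r}\rho_j^r\le{}&\underbrace{\sum_{j,r}(\rho_j^r-2w_j\bar\rho_j^r)}_{(i)}+2\underbrace{\sum_{j,r}w_j\big\langle p_j^r,\,e_j^r+\tfrac14(e_j^r)^2\big\rangle}_{(ii)}\\&+2\underbrace{\sum_{j,r}w_j\Lambda_j^r}_{(iii)}+2\underbrace{\sum_{j,r}w_j\big(\hat v_j^r(\pi^\star)-v_j(\pi^\star)\big)}_{(iv)}.\end{aligned}$$
The four terms account for sampling noise, estimation error, exponential weights and optimism.

**Lemma 4.2.** *Let $\gamma_j=\min\{Rw_j,15K\iota\}$. Each of the following holds with probability at least $1-e^{-L}$:*
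$$(i)\le2\beta+RL,\qquad(ii)\le4\sum_j\gamma_j+2RL,\qquad(iii)\le2\beta+10RL,\qquad(iv)\le RL.$$

*Proof of Theorem 3.1.* Take a union bound over the four terms and all $\pi^\star\in\Pi$. With probability at least $1-\delta/2$, every $\pi^\star$ satisfies
$$\sum_{j,r}\rho_j^r\le27RL+6\beta+8\sum_j\gamma_j.$$
Separating one cell per context from the at most $2\beta$ others gives
$$\sum_j\gamma_j\le\sum_c\min\{T_c,15K\iota\}+30\beta K\iota.$$
Both $RL$ and $\beta K\iota$ are $O(\sqrt{TK\iota L})$.

It remains to compare these batches with the first $T$ episodes. Let batch $0$ contain $M_0$ episodes, and let batches $1,\dots,R$ contain $M_1$. The two sets of episodes differ in at most $2(T_0+M_0)+|M_1-T|$ elements. The variables $M_0$ and $M_1$ are Poisson, with means $2\beta$ and $2\beta R\in[T,T+2\beta]$. By Poisson tail bounds, the difference is $O(\beta\iota+\sqrt{TL})$ with probability at least $1-\delta/4$. Each such episode changes the normalized regret by at most one. Multiplying by $H$ finishes the proof. ∎

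### 4.2 Main Technical Novelty: Concentration along the Cells

Our martingales are indexed by cells. Each step reveals the entire history of one cell.

By Poisson splitting, the numbers of probes and duels of the cells, over all batches, are independent, with law $\mathrm{Poisson}(w_j)$ for cell $j$. Let $\omega_j$ consist of these numbers for cell $j$, together with the random seeds used by the learner and the environment in its episodes. The $\omega_j$ are independent, and each has independent probe and duel parts. The order within a batch is irrelevant, because updates occur only between batches. Let $\mathcal H_j=\sigma(\omega_{j'}:j'<j)$.

**Observation 4.3.** *The whole sequence $(p_j^r)_{r\ge0}$ is $\mathcal H_j$-measurable. The sequence $(\hat v_j^r)_{r\ge0}$ is determined by it and the probe part of $\omega_j$.*

Indeed, the second statement holds by construction. The first follows by induction on $j$, since $p_j^r$ uses only the estimates and duel counts of earlier cells.

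Suppose $X_j$ is a function of $(\omega_{j'})_{j'\le j}$, and $\mathbb E[e^{\lambda X_j}\mid\mathcal H_j]\le e^{\lambda b_j}$ for constants $b_j$ and $\lambda>0$. The tower rule and Markov's inequality give
$$\mathbb P\Big(\sum_jX_j>\sum_jb_j+L/\lambda\Big)\le e^{-L}.\tag{3}$$

Now condition on $\mathcal H_j$, on the probe counts of cell $j$, and on the policies sampled for those probes. The stored trajectories are then independent runs of fixed policies. So it suffices to understand (1) for non-adaptive data.

**Lemma 4.4.** *Compute (1) from independent runs of fixed policies in one MDP. Fix a policy $\pi$, with normalized value $v$, estimate $\hat v$, and true and empirical occupancies $q$ and $\hat q$. Let*
$$u=\sum_z\frac{\hat q(z)}{1+N(z)}\le1$$
*be its probability of stopping under $\hat P$. Then:*

*(a) $\mathbb E\hat q(z)\le q(z)$ for every $z$.*

*(b) $\mathbb E\exp(\lambda(\hat v-v))\le1$ for every $\lambda\in[0,1]$.*

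*(c) $\mathbb E[v-\hat v]\le\mathbb Eu$ and $\mathbb E(v-\hat v)^2\le\frac94\mathbb Eu$.*

Both the bias and the squared error are controlled by an inverse count, and inverse counts have logarithmic sums. Write $u_j^r(\pi)$ for the stopping probability associated with $\hat v_j^r(\pi)$.

**Lemma 4.5.** *For every cell, $\;w_j\sum_{r=1}^R\mathbb E\big[\langle p_j^r,u_j^r\rangle\mid\mathcal H_j\big]\le\gamma_j$.*

*Proof.* The bound $Rw_j$ follows from $u\le1$. For the other bound, condition on $\mathcal H_j$ and fix $z$. Set
$$x_r=w_j\sum_\pi p_j^r(\pi)\,q(z\mid\pi_c,P_c)\in[0,1],\qquad y_r=\sum_{1\le r'<r}x_{r'}.$$
At the start of batch $r$, the count $N(z)$ is Poisson with mean $x_0+y_r$. Hence $N(z)<y_r/2$ has probability at most $e^{-y_r/8}$. Split on this event and apply Lemma 4.4(a). The contribution of $z$ in batch $r$ is at most
$$\frac{2x_r}{1+y_r}+\min\{x_r,e^{-y_r/8}\}.$$

Since $x\le2\log(1+x)$ on $[0,1]$, the first terms are bounded by a telescoping sum of at most $4\log(R+1)$. Among the second terms, those with $y_r\le8\log R$ total at most $8\log R+1$. The others total at most $1$. Each $z$ therefore contributes at most $15\log(R+1)\le15\iota$. ∎

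## 5. Discussion and Conclusion

A CMDP learner can do without realizable loss and dynamics classes at a cost of $\widetilde O(H|S||A|)$ per context. For proper learners this cost is tight under every context distribution. The gain depends on repetition: when contexts never recur, even a short list containing the optimal policy leaves the model-based rate unchanged.

Two questions remain open. Our algorithm enumerates $\Pi$, and we do not know whether an optimization oracle suffices. For improper learners, the worst-case cost per context lies between $H|S|\sqrt{|A|}$ and $H|S||A|$, up to logarithms.

## A. Proofs of the Upper Bound

### A.1 Deriving the Value-Estimation Bounds

*Proof of Lemma 4.4.* Let $\mathcal G_h$ be generated by all the trajectories up to and including their actions at step $h$. For $z\in S_h\times A$, both $N(z)$ and $\hat q(z)$ are $\mathcal G_h$-measurable. Also, $\mathbb E[\hat P(s'\mid z)\mid\mathcal G_h]\le P(s'\mid z)$. Part (a) follows by induction on $h$.

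Let $V$ and $Q$ be the true value and action-value functions of $\pi$, divided by $H$. For the $i$-th trajectory through $z\in S_h\times A$, with loss $\ell_h$ and next state $s_{h+1}$, put $Y_i(z)=\ell_h/H+V(s_{h+1})$. Given $\mathcal G_h$, these variables are independent over all $i$ and $z$ in the layer. They lie in $[0,1]$ and have means $Q(z)$. Define
$$\Delta_h=\sum_{z\in S_h\times A}\hat q(z)\Big(\frac{\sum_iY_i(z)}{1+N(z)}-Q(z)\Big).$$
By (1), with $Q=0$ in the last layer,
$$\Delta_h=\sum_{z\in S_h\times A}\hat q(z)\Big(\frac{\hat\ell(z)}H-Q(z)\Big)+\sum_{z\in S_{h+1}\times A}\hat q(z)Q(z).$$
The sum telescopes to $\sum_h\Delta_h=\hat v-v$.

For (b), fix $z$ with $N=N(z)\ge1$. Let $x=\lambda\hat q(z)\le1$ and $y=x/(1+N)$. Then $e^y-1\le y/(1-y)\le x/N$, and convexity gives
$$\mathbb E\big[e^{y\sum_iY_i(z)}\mid\mathcal G_h\big]\le\exp\big(NQ(z)(e^y-1)\big)\le e^{xQ(z)}.$$
Pairs with $N=0$ contribute non-positively to $\Delta_h$. Hence $\mathbb E[e^{\lambda\Delta_h}\mid\mathcal G_h]\le1$, and the tower rule proves (b).

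For (c), write $\hat v-v=M-D$, where
$$M=\sum_z\hat q(z)\frac{\sum_i(Y_i(z)-Q(z))}{1+N(z)},\qquad D=\sum_z\frac{\hat q(z)Q(z)}{1+N(z)}\in[0,u].$$
The variable $M$ is a sum of martingale differences over layers. Thus $\mathbb EM=0$, which gives the first claim. Moreover,
$$\mathbb EM^2\le\mathbb E\sum_z\frac{\hat q(z)^2N(z)}{4(1+N(z))^2}\le\tfrac14\mathbb Eu,\qquad\mathbb ED^2\le\mathbb Eu.$$
Minkowski's inequality gives the second claim. ∎

### A.2 Bounding the Four Terms

*Proof of Lemma 4.2.* In each case we apply (3). We use $e^y\le1+y+y^2$ for $|y|\le1$.

**Term (i).** Condition on $\mathcal H_j$ and the earlier batches of cell $j$. Then $\rho_j^r$ is compound Poisson with rate $2w_j$. Its jumps $J$ lie in $[-1,1]$ and have mean $\bar\rho_j^r$. For $0<\lambda\le1$,
$$\mathbb E\exp\big(\lambda(\rho_j^r-2w_j\bar\rho_j^r)\big)=\exp\big(2w_j\,\mathbb E[e^{\lambda J}-1-\lambda J]\big)\le e^{2w_j\lambda^2}.$$
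Iterate over $r$, and apply (3) with $\lambda=1/R$ and $b_j=2w_j$.

**Term (ii).** Let $X_j$ be the contribution of cell $j$. Then $|X_j|\le\frac54R$. By Cauchy–Schwarz and $w_j\le1$,
$$X_j^2\le\tfrac{25}{16}\,R\,w_j\sum_r\langle p_j^r,(e_j^r)^2\rangle.$$
Each $p_j^r$ is fixed given $\mathcal H_j$, so Lemmas 4.4(c) and 4.5 give
$$\mathbb E[X_j\mid\mathcal H_j]\le\tfrac{25}{16}\gamma_j,\qquad\mathbb E[X_j^2\mid\mathcal H_j]\le4R\gamma_j.$$
For $\lambda=1/(2R)$, it follows that $\mathbb E[e^{\lambda X_j}\mid\mathcal H_j]\le e^{4\lambda\gamma_j}$. Apply (3) with $b_j=4\gamma_j$.

**Term (iii).** Define
$$\psi_j^r=-\frac1\eta\log\big\langle p_j^r,\exp(-\eta W_j^r\hat v_j^r)\big\rangle-W_j^r\hat v_j^r(\pi^\star).$$
Then $|\psi_j^r|\le W_j^r$. For fixed $r$, the normalizing constants telescope:
$$\prod_j\big\langle p_j^r,\exp(-\eta W_j^r\hat v_j^r)\big\rangle=\frac1{|\Pi|}\sum_\pi\exp\Big(-\eta\sum_jW_j^r\hat v_j^r(\pi)\Big).$$
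Keeping only the summand $\pi^\star$ yields
$$\sum_j\psi_j^r\le8\log|\Pi|.\tag{4}$$

Condition on $\mathcal H_j$ and the probe part of $\omega_j$. By Observation 4.3, all $p_j^r$ and $\hat v_j^r$ are fixed, while $W_j^1,\dots,W_j^R$ are independent $\mathrm{Poisson}(w_j)$ variables. Drop the indices and let $f=\langle p,\hat v\rangle-\hat v\in[-1,1]$. Then
$$\psi=W\big(\langle p,\hat v\rangle-\hat v(\pi^\star)\big)-\eta^{-1}\log\langle p,e^{\eta Wf}\rangle.$$

Let $\varphi(y)=\mathbb Ee^{\eta Wy}=\exp(w(e^{\eta y}-1))$. For $|y|\le1$, $w\le1$ and $\eta=1/8$,
$$\varphi''(y)=\eta^2\big(we^{\eta y}+w^2e^{2\eta y}\big)\varphi(y)\le3w\eta^2.$$
Since $\langle p,f\rangle=0$, Jensen's inequality and Taylor's theorem give
$$\mathbb E\log\langle p,e^{\eta Wf}\rangle\le\log\langle p,\varphi(f)\rangle\le\tfrac32w\eta^2\,\mathrm{Var}_p(\hat v).$$
As $\frac32\eta<\frac14$, we obtain $\mathbb E\psi\ge w\Lambda$.

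For $0<\lambda\le1/2$, the bound $|\psi|\le W$ gives
$$\mathbb Ee^{-\lambda\psi}\le1-\lambda\mathbb E\psi+\mathbb E[e^{\lambda W}-1-\lambda W]\le\exp(-\lambda w\Lambda+4w\lambda^2).$$
Here we used $\mathbb Ee^{\lambda W}=e^y$ with $y\le w(\lambda+\lambda^2)\le\frac32w\lambda$. Therefore (3) applies to $X_j=\sum_r(w_j\Lambda_j^r-\psi_j^r)$, with $\lambda=1/(2R)$ and $b_j=2w_j$. Adding (4) over $r$ proves the claim.

**Term (iv).** Let $X_j$ be the contribution of cell $j$. By convexity and Lemma 4.4(b),
$$\mathbb E[e^{X_j/R}\mid\mathcal H_j]\le\frac1R\sum_r\mathbb E\big[\exp\big(w_j(\hat v_j^r(\pi^\star)-v_j(\pi^\star))\big)\mid\mathcal H_j\big]\le1.$$
Apply (3) with $\lambda=1/R$ and $b_j=0$. ∎

## B. Proofs of the Lower Bounds

All constructions contain a *good chain* and a *bad chain*. Each has one state in every layer $2,\dots,H$ and cannot be left before the episode ends. The loss is $1$ in the last $H'=\lceil H/2\rceil$ states of the bad chain and $0$ everywhere else.

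The chains, $s_1$ and $s_{H+1}$ use $2H\le|S|/2$ states. Each construction adds at most $|S|/2$ states, which fit in the first $\lfloor H/2\rfloor$ layers by (2). Entering the bad chain therefore costs exactly $H'$. Unused states are unreachable.

### B.1 Proof of Theorem 3.2

**Construction.** Discard contexts of zero mass. Let $B=\lfloor|S|/(4d+4)\rfloor\ge|S|/(8d+8)$. There are $B$ gadgets, and gadget $i$ has states $(i,h,b)$ in layer $h+1$, for $h\in[d+1]$ and $b\in\{0,1\}$. A *site* is a pair $x=(c,i)$.

Put $\mu_c=\min\{T_c/B,|A|/4\}$. In context $c$, every action at $s_1$ leads to each $(i,1,0)$ with probability $\mu_c/T_c$, and otherwise to the good chain. The number $N_x$ of visits to site $x$ is thus $\mathrm{Bin}(T,\mu_c/T)$.

Each site has bits $\xi_x(h,a)$ and a target bit $\tau_x$. For $h\le d$, action $a$ moves $(i,h,b)$ to $(i,h+1,b\oplus\xi_x(h,a))$. From $(i,d+1,b)$, the process enters the bad chain with probability $\frac12-\varepsilon_c$ if $b=\tau_x$, and $\frac12+\varepsilon_c$ if $b\ne\tau_x$. Otherwise it enters the good chain. We choose $\varepsilon_c\le\frac12$ below.

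For a word $\theta\in A^d$, let $\pi_\theta$ play $\theta_h$ at step $h$ of every gadget. Let $\Pi$ consist of these policies.

Under the law $\mathbb P_0$, the word $\theta$ and all bits are independent and uniform. Let $\mathbb P_1$ be this law conditioned on
$$\tau_x=\bigoplus_{h=1}^d\xi_x(h,\theta_h)\quad\text{for every site }x.\tag{5}$$
Under $\mathbb P_1$, the policy $\pi_\theta$ is optimal in every context. Let $Z\in[0,HT]$ be the sum of $2\varepsilon_cH'$ over all site visits that end with $b\ne\tau_x$. Then $\mathbb E_1\mathcal R_T=\mathbb E_1Z$.

**The word stays hidden.** Call $x$ *exposed* if, for every $h\le d$, some visit to $x$ played $\theta_h$ at step $h$. If no site is exposed, the observed bits omit a summand from each constraint (5). Given $\theta$, those bits and the targets are uniform under both laws. Every outcome $(\theta,\tau,\text{transcript})$ without an exposed site therefore has the same probability under $\mathbb P_0$ and $\mathbb P_1$.

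Under $\mathbb P_0$, the word is independent of the transcript. Hence $x$ is exposed with probability at most $\mathbb E(N_x/|A|)^d$. A binomial variable $N$ with mean $\mu$ satisfies $\mathbb E[Nf(N)]\le\mu\,\mathbb Ef(N+1)$ for increasing $f\ge0$. Iterating this inequality gives
$$\mathbb EN_x^d\le\mu_c(\mu_c+1)\cdots(\mu_c+d-1)\le\mu_c(|A|/2)^{d-1}.$$
So $x$ is exposed with probability at most $\mu_c2^{-d}$. Since $2^d\ge256T^2$,
$$\mathbb E_1\mathcal R_T\ge\mathbb E_0Z-\frac{HB}{256T}\sum_c\mu_c.\tag{6}$$

**Part (a).** Let $m_c=\lceil\mu_c\rceil\le T$ and $\varepsilon_c=1/(4\sqrt{m_c})$. Under $\mathbb P_0$, condition on the sequence of sites, all bits $\xi$, and all targets except $\tau_x$. A visit to $x$ reveals information about $\tau_x$ only through $b\oplus\mathbb I[\text{bad chain}]$. This is an independent noisy copy of $\tau_x$, correct with probability $\frac12+\varepsilon_c$.

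The two possible laws of a copy have KL divergence at most $16\varepsilon_c^2=1/m_c$. By Pinsker's inequality, each of the first $m_c$ visits ends with $b\ne\tau_x$ with probability at least $(1-2^{-1/2})/2>1/8$.

For integers $N\ge0$ and $m\ge1$, we have $\min\{N,m\}\ge N-N(N-1)/(2m)$. Thus $\mathbb E\min\{N_x,m_c\}\ge\mu_c/2$, and
$$\mathbb E_0Z\ge\frac{HB}{64}\sum_c\frac{\mu_c}{\sqrt{m_c}}.$$
By (6), $\mathbb E_1\mathcal R_T=\Omega\big(HB\sum_c\min\{\mu_c,\sqrt{\mu_c}\}\big)$. Substituting $B$ and $\mu_c$ proves (a).

**Part (b).** Let $\varepsilon_c=\frac12$. The assumption on $|S|$ gives $B\ge8d\log|A|$. Under $\mathbb P_0$, a fixed word misses the targets of the $B$ sites of a context independently, each with probability $\frac12$. Let $F_c$ be the smallest fraction of these targets missed by any word. The sub-Gaussian maximal inequality gives
$$\mathbb E_0F_c\ge\frac12-\sqrt{\frac{d\log|A|}{2B}}\ge\frac14.$$
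A proper algorithm commits to a word before the gadget is drawn. Hence $\mathbb E_0Z\ge\frac{HB}8\sum_c\mu_c$, and (6) proves (b). ∎

### B.2 Proof of Corollary 3.3

The upper bound is Theorem 3.1 with $\delta=1/(2T)$, together with $\mathcal R_T\le HT$. Theorem 3.2(b) with uniform $\mathcal D$ gives the lower bound $\widetilde\Omega(H\min\{T,Kn\})$.

The remaining term is a standard embedding (Agarwal et al., 2012; Domingues et al., 2021), and it applies to all algorithms. We use the following bound from the proof of Theorem 5.1 of Auer et al. (2002). For $k\ge2$ and $m\ge1$, there is a gap $\varepsilon$ with this property. If one uniformly chosen arm among $k$ fair Bernoulli arms is improved by $\varepsilon$, every strategy has expected $m$-round regret at least $\frac1{20}\min\{m,\sqrt{km}\}$ against that arm.

Use $n_0=\min\{T,\lfloor\log N/\log K\rfloor\}\le n$ equally likely contexts, and a binary tree with between $|S|/8$ and $|S|/4$ leaves. Each leaf-action pair is an arm whose outcome selects the good or the bad chain. Choose the improved arm independently for each context. The class of all assignments of arms to contexts has size at most $K^{n_0}\le N$.

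Each context appears at least $m=\lfloor T/n_0\rfloor$ times with probability at least $\frac12$. Applying the bandit bound to its first $m$ visits and summing gives $\Omega(H\min\{T,\sqrt{TKn_0}\})$. ∎

### B.3 Proof of Theorem 3.4

**Construction.** Let $B\ge2$ be the largest power of two not exceeding $|S|/(4d+8)$, and let $A'=\lfloor|A|/2\rfloor$. Write actions as pairs $(a,o)\in[A']\times\{0,1\}$, with any leftover action duplicating another. Set
$$\kappa=\frac{k(B-1)A'}d=\Omega\Big(\frac{kK}{d^2}\Big),\qquad G=\big\lceil\sqrt{T/\kappa}\,\big\rceil\le\sqrt{Td}+1\le\frac T{64}.$$
Contexts $(g,y)$ are uniform on $[G]\times\mathbb F$, where $\mathbb F\cong\{0,1\}^d$ is the field with $2^d$ elements.

The bits $o$ navigate a binary tree with $B$ leaves. One leaf is *safe* and leads to the bad chain with probability $\frac14$. The others are the entrances $(i,1,0)$ of gadgets with states $(i,h,b)$, $h\in[d+1]$. A gadget leads to the bad chain exactly when its final bit is $1$. All other exits lead to the good chain. Under the *null dynamics*, every gadget step draws a fresh uniform bit.

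An alternative dynamics is indexed by a triple $\nu=(g,i,a)$, a word $\theta\in\{0,1\}^d$, and a polynomial $\phi$ over $\mathbb F$ of degree less than $k$. Let $\xi(y)$ be $\phi(y)$ with its last bit replaced by the parity of the others. In context $(g,y)$, action $(a,\theta_h)$ at step $h$ of gadget $i$ changes $b$ to $b\oplus\xi_h(y)$. All other transitions are as in the null dynamics.

Playing these actions in group $g$ incurs no loss, and the safe leaf is optimal in every other group. Let $\Pi$ contain this policy for each $(\nu,\theta)$, together with the always-safe policy. Let $\mathcal P$ contain the null dynamics and all alternatives. There are $M=G(B-1)A'$ triples, so $|\Pi|\le1+M2^d$ and $|\mathcal P|\le1+M2^{d(k+1)}$.

**Indistinguishability.** Draw $(\nu,\theta,\phi)$ uniformly. Let $\mathbb P_1$ describe interaction with the resulting alternative, and $\mathbb P_0$ interaction with the null dynamics. An episode *tests* $\nu$ if it belongs to group $g$ and uses an action with first coordinate $a$ in the first $d$ steps of gadget $i$. Let $\mathcal E$ be the event that:

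- all observed values of $y$ are distinct;
- at most $k$ episodes test $\nu$;
- no gadget visit plays $o_h=\theta_h$ for all $h\le d$.

The values of $\phi$ at up to $k$ distinct points are independent and uniform. Any proper subset of the coordinates of $\xi(y)$ is uniform. Therefore every outcome $(\nu,\theta,\text{transcript})$ in $\mathcal E$ has the same probability under both laws.

**Regret.** Let $X$ be the expected number of gadget visits under the null dynamics. The expected regret there is $H'X/4$. If $X\ge kM/(4d)=\kappa G/4$, this is at least $H'\sqrt{T\kappa}/16$, and we are done.

Suppose instead that $X<kM/(4d)$. Each visit tests at most $d$ triples, so Markov's inequality and a union bound give
$$\mathbb P_0(\mathcal E^c)\le\frac{dX}{kM}+T^22^{-d}+T2^{-d}\le\frac14+\frac1{128}.$$

Let $Z$ count the episodes of group $g$ that enter the bad chain. Under $\mathbb P_0$, each episode contributes with conditional probability at least $1/(4G)$. Chernoff's bound gives
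$$\mathbb P_0\big(Z<T/(8G)\big)\le e^{-T/(32G)}\le e^{-2}.$$
The two laws agree on $\mathcal E$, so $\mathbb P_1(Z\ge T/(8G))\ge\frac12$. Under $\mathbb P_1$, the optimal loss in group $g$ is zero, and the regret in other groups is nonnegative. Consequently,
$$\mathbb E_1\mathcal R_T\ge\frac{H'T}{16G}\ge\frac{H'}{32}\min\{T,\sqrt{T\kappa}\}.\qquad∎$$
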